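# THE OPTIMAL HOLE IN A PLATE UNDER A LOAD OF UNKNOWN DIRECTION: KIRSCH'S FACTOR AND SYMMETRY BREAKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the worst-case peak stress in an infinite isotropic elastic plate whose remote stress ranges over a nonzero compact set invariant under rotations. We prove that, among single Lipschitz holes, the disc is the only minimizer. This holds for the von Mises stress and for every other isotropic norm of the stress. In particular, no single hole improves on Kirsch's concentration factor 3 when the direction of a uniaxial tension is unknown. We also quantify how the multiscenario approximation of this problem selects the disc. We then prove that the symmetry can be lost when the topology is free. If the loads fill a sufficiently small rotation-invariant ellipsoid centered at a hydrostatic stress, two convex holes separated by a thin ligament do strictly better than every single hole, with a gain of first order in the size of the uncertainty.

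**Key words.** worst-case shape optimization, stress concentration, von Mises stress, isoperimetric inequality, symmetry breaking

**MSC codes.** 49Q10, 74P10, 74G70, 30C35

## 1. Introduction.

A structure that must resist a load equally in all directions is expected to be round. Caubet, Dambrine, Gargantini, and Maynadier [4, section 4.2] observed this numerically for a three-dimensional structure under a rotating force, with a constraint on the $L^6$-norm of the von Mises stress. Their shapes have branches for 4 and 8 load scenarios, and become rotationally symmetric for 16 scenarios and for the full set of loads. They then assume that the round shape represents the exact solution. Stress constraints are not convex with respect to the shape, so no general principle supports such an assumption. We examine it in the basic problem of stress concentration, that of a perforated plate.

**Problem statement.** A *hole* is the closure of a bounded Lipschitz domain of $\mathbb R^2\simeq\mathbb C$ whose boundary is a Jordan curve. A *perforation* $K$ is a nonempty finite union of disjoint holes. The plate $\Omega=\mathbb C\setminus K$ is homogeneous, isotropic, and linearly elastic. For a symmetric matrix $\mathbf g$, its stress $\boldsymbol\sigma=\boldsymbol\sigma(\mathbf u_{K,\mathbf g})$ solves

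$$
\operatorname{div}\boldsymbol\sigma=0\ \text{ in }\Omega,\qquad \boldsymbol\sigma\mathbf n=0\ \text{ on }\partial\Omega,\qquad \boldsymbol\sigma-\mathbf g\in L^2(\Omega). \tag{1.1}
$$

Let $|\cdot|_*$ be a rotation-invariant norm on symmetric matrices with $|\mathbf e\otimes\mathbf e|_*=1$ for unit vectors $\mathbf e$. The plane-stress criteria of von Mises, Tresca, and Rankine are examples. Let $\mathcal G\neq\{0\}$ be a nonempty compact set of loads, invariant under rotations. We seek to minimize

$$
\Phi(K)=\sup_{\mathbf g\in\mathcal G}\ \sup_{\Omega}\,|\boldsymbol\sigma(\mathbf u_{K,\mathbf g})|_* . \tag{1.2}
$$

This functional is invariant under similarities, so no volume constraint is needed. We write the eigenvalues of a symmetric matrix as $p\pm q$, with $q\ge0$, and set

$$
M(\mathcal G)=\max_{\mathbf g\in\mathcal G}\big(2|p(\mathbf g)|+4q(\mathbf g)\big).
$$

Kirsch's solution [10] gives $\Phi=M(\mathcal G)$ for a disc. For a unit tension of arbitrary direction, $p=q=1/2$ and $M(\mathcal G)=3$.

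**State of the art.** For a single load with $q<|p|$, the optimal perforations are the equal-strength holes of Cherepanov [5]. Their optimality follows from the maximum principle for $\operatorname{tr}\boldsymbol\sigma$; see [3, 18]. That argument gives the lower bound $2|p|$ and does not detect the shear. For a single shear load, Vigdergauz computed stress-minimizing holes [16] and energy-minimizing pairs of holes [17] numerically. Uncertain load directions have been treated numerically for holes by McDonald and Heller [11], and for general structures in [4, 15]. For the compliance, the symmetry of worst-case designs is discussed in [6], and the Hashin–Shtrikman bounds [7] show that discs minimize the energy averaged over directions, at given area. To our knowledge, neither a sharp bound for (1.2) over arbitrary holes in the presence of shear, nor a rigorous example of symmetry breaking for (1.2), was available.

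**Contribution and organization of the paper.** In section 2 we prove that every single hole satisfies $\Phi(K)\ge M(\mathcal G)$, with equality only for discs (Theorem 2.4). No convexity, symmetry, or closeness to a disc is assumed. Corollary 2.5 treats the multiscenario approach of [4] for one rotating load and one hole, without a uniform cone condition. In section 3 we prove that two holes can achieve $\Phi(K)<M(\mathcal G)$ when $\mathcal G$ is a sufficiently small rotation-invariant ellipsoid around a hydrostatic load (Theorem 3.6). Section 4 lists what remains open. All results concern the planar problem (1.2), not the three-dimensional example of [4].

## 2. A sharp bound for a single hole.

### 2.1. Airy functions and boundary stresses.

Write $z=x+iy$. Let $\mathcal D$ be the space of single-valued holomorphic functions $f$ on $\Omega$ with $f(\infty)=0$ and $f'\in L^2(\Omega)$. Put

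$$
\mathcal H=\{\varphi_1'+\overline{\varphi_2'}:\varphi_1,\varphi_2\in\mathcal D\}.
$$

For a complex-valued quadratic polynomial $Q$, let

$$
\mathcal A(Q)=\{A\in H^2_{\rm loc}(\mathbb C):\ D^2(A-Q)\in L^2(\mathbb C),\ A\text{ is affine on each hole}\}.
$$

We use the classical Airy–Kolosov formulation of (1.1), for which see [12]. Up to an affine function, there is exactly one $A\in\mathcal A(Q)$ with $\Delta(A-Q)|_\Omega\in\mathcal H$. We call it the *state* for $Q$. If $Q$ is real and $\mathbf g=\operatorname{cof}D^2Q$, the solution of (1.1) is $\boldsymbol\sigma=\operatorname{cof}D^2A$. Thus $p(\boldsymbol\sigma)=2A_{z\bar z}$ and $q(\boldsymbol\sigma)=2|A_{zz}|$.

Let $P$ and $U$ be the states for $|z|^2/2$ and $\bar z^2/2$, and set

$$
a=2P_{z\bar z},\qquad t=U_{z\bar z}.
$$

Both functions are harmonic in $\Omega\cup\{\infty\}$, with $a(\infty)=1$ and $t(\infty)=0$. The loads with eigenvalues $p\pm q$ correspond to $Q=p|z|^2/2+q\operatorname{Re}(e^{i\beta}\bar z^2/2)$, with $\beta\in\mathbb R$. For them,

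$$
\operatorname{tr}\boldsymbol\sigma=2pa+4q\operatorname{Re}(e^{i\beta}t). \tag{2.1}
$$

We shall also use the implication

$$
|p(\boldsymbol\sigma)|\le M/2\ \text{ and }\ q(\boldsymbol\sigma)\le M/2\quad\Longrightarrow\quad|\boldsymbol\sigma|_*\le M. \tag{2.2}
$$

It holds because, in its eigenbasis, such a matrix is a convex combination of the matrices $\pm M\mathbf e_j\otimes\mathbf e_j$.

The first lemma is a form of the reproducing identity for the Dirichlet integral; compare [14].

**Lemma 2.1.** *Let $w\in H^1_{\rm loc}(\mathbb C)$ be constant on each hole, with $\nabla(w-w_\infty\bar z)\in L^2$ for some $w_\infty\in\mathbb C$. If $f=f_1/z+\cdots\in\mathcal D$, then*
$$
\int_\Omega w_z\overline{f'}=-\pi w_\infty\overline{f_1}.
$$

*Proof.* By density we may assume that $w$ is constant near each hole. Apply Stokes' formula to $w_z\overline{f'}=\partial_z(w\overline{f'})$. A contour close to a hole contributes nothing, since $f$ is single-valued. On $|z|=\varrho$, the mean of $|w-w_\infty\bar z|$ is $O(\sqrt{\log\varrho})$, so the contribution of this circle tends to $-\pi w_\infty\overline{f_1}$. ∎

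Taking $w=U_{\bar z}$ and $w=\overline{U_z}$ gives

$$
\int_\Omega t\,\overline{f'}=-\pi\overline{f_1},\qquad\int_\Omega t f'=0\qquad(f\in\mathcal D). \tag{2.3}
$$

Write $t=\varphi_1'+\overline{\varphi_2'}$ with $\varphi_1'=\gamma z^{-2}+\cdots$. By (2.3), $\gamma$ is real and

$$
E:=\int_\Omega|t|^2=\pi\gamma. \tag{2.4}
$$

Lemma 2.1 also gives $\int W_{z\bar z}\,\bar t=0$ for $W\in\mathcal A(0)$. By Plancherel's theorem, $W_{zz}$, $W_{z\bar z}$, and $W_{\bar z\bar z}$ have the same norm in $L^2(\mathbb C)$ whenever $D^2W\in L^2(\mathbb C)$. Hence the *excess* $X=E-|K|$ satisfies

$$
\int_\Omega|\widetilde U_{\bar z\bar z}-1|^2=X+\int_{\mathbb C}|(\widetilde U-U)_{z\bar z}|^2\qquad\text{for all }\widetilde U\in\mathcal A(\bar z^2/2). \tag{2.5}
$$

In particular $X=\int_\Omega|U_{\bar z\bar z}-1|^2\ge0$, which is the dilute Hashin–Shtrikman shear bound.

On a smooth free boundary the stress is uniaxial, so $|\boldsymbol\sigma|_*=|\operatorname{tr}\boldsymbol\sigma|$. The next lemma replaces this fact for Lipschitz holes. For a single hole we use the conformal map

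$$
\omega:\{|\zeta|>1\}\to\Omega,\qquad\omega(\zeta)=R\zeta+\sum_{n\ge0}\omega_n\zeta^{-n},
$$

where $R>0$ is the logarithmic capacity of $K$. The facts on conformal maps used below are in [13].

**Lemma 2.2.** *For a single hole, $\sup_\Omega|\operatorname{tr}\boldsymbol\sigma|\le\sup_\Omega|\boldsymbol\sigma|_*$.*

*Proof.* Assume that the right-hand side is finite. Then $\operatorname{tr}\boldsymbol\sigma$ is bounded and harmonic. Since $\partial K$ is rectifiable, $\omega$ preserves null sets on the boundary and is conformal at almost every boundary point. It therefore suffices to bound the nontangential limit $\ell$ of $\operatorname{tr}\boldsymbol\sigma$ at a point $z_0$ where this limit exists and $\partial K$ has a tangent.

Normalize the Airy function by $A=0$ on $K$, and rotate so that the normal into $\Omega$ at $z_0$ is $\mathbf e_y$. As $\varrho\to0$, a subsequence of $\varrho^{-2}A(z_0+\varrho\,\cdot)$ converges weakly-$*$ in $W^{2,\infty}_{\rm loc}$. The limit $A_0$ vanishes for $y<0$ and satisfies $\Delta A_0=\ell$ for $y>0$. Thus $A_0-\ell y_+^2/2$ is harmonic in the plane and vanishes on a half-plane, so it is zero. Convex pointwise bounds pass to weak-$*$ limits. Hence $|\ell|=|\ell\,\mathbf e_x\otimes\mathbf e_x|_*\le\sup_\Omega|\boldsymbol\sigma|_*$. ∎

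### 2.2. Main results for one hole.

The mean of $a$ with respect to harmonic measure at infinity is 1. To add the effects of pressure and shear in (2.1), we need a sharp bound on the mean of $|t|$ for that same measure. We obtain it by comparing the energy with the capacity of the hole instead of its area. Set

$$
b=t\circ\omega,\qquad\|b\|_1=\sup_{\varrho>1}\frac1{2\pi}\int_0^{2\pi}|b(\varrho e^{i\theta})|\,d\theta .
$$

**Proposition 2.3.** *Every single hole satisfies $\|b\|_1\ge1$. If $\|b\|_1\le1+\delta$ with $0\le\delta\le1$, then*
$$
|\omega'(\zeta)/R-1|\le C\sqrt\delta\qquad\text{for }|\zeta|\ge4,
$$
*where $C$ is an absolute constant. In particular, $\|b\|_1=1$ only for discs.*

*Proof.* By scaling, assume $R=1$. Expand $b=\sum_m b_m\varrho^{-|m|}e^{im\theta}$. The holomorphic part of $b$ is $\varphi_1'\circ\omega=\gamma\zeta^{-2}+\cdots$, so $\gamma=b_{-2}\le\|b\|_1$.

The function $f$ defined by $f(\omega(\zeta))=-1/\zeta$ belongs to $\mathcal D$, with $f_1=-1$ and $\int_\Omega|f'|^2=\pi$. By (2.3) and (2.4),

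$$
\int_\Omega|t-f'|^2=\pi(\gamma-1). \tag{2.6}
$$

Hence $1\le\gamma\le\|b\|_1$.

Suppose now that $\|b\|_1\le1+\delta$. On the circle of radius $\varrho$, the function $e^{2i\theta}b$ has mean $\gamma\varrho^{-2}$. By Jensen's inequality for the Euclidean norm, the mean of $|\operatorname{Im}(e^{2i\theta}b)|$ is at most $((1+\delta)^2-\varrho^{-4})^{1/2}$. Taking Fourier coefficients and letting $\varrho\to1$ gives

$$
|b_{n-2}-\overline{b_{-n-2}}|\le2\sqrt{3\delta}\qquad(n\ge1). \tag{2.7}
$$

Write $1/\omega'=1+\sum_{n\ge1}d_n\zeta^{-n}$, and recall the distortion bounds
$$
1-|\zeta|^{-2}\le|\omega'(\zeta)|\le(1-|\zeta|^{-2})^{-1}.
$$
By (2.6), the harmonic function $b-\zeta^{-2}/\omega'$ is $O(\sqrt\delta)$ in $L^2(\{3/2<|\zeta|<3\})$, and hence uniformly on $|\zeta|=2$. Its Fourier coefficients of orders $n-2$ and $-n-2$ give

$$
|b_{n-2}|+|b_{-n-2}-d_n|\le C2^n\sqrt\delta\qquad(n\ge1).
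$$

With (2.7), this yields $|d_n|\le C2^n\sqrt\delta$. Summing the series for $|\zeta|\ge4$ proves the estimate. ∎

**Theorem 2.4.** *Let $\mathcal G\ne\{0\}$ be nonempty, compact, and invariant under rotations. Every single hole $K$ satisfies*
$$
\Phi(K)\ge M(\mathcal G),
$$
*with equality if and only if $K$ is a disc.*

*Proof.* Assume $\Phi(K)<\infty$, and let $(p,q)$ attain the maximum defining $M(\mathcal G)$. Lemma 2.2 and (2.1), applied for all $\beta$, give $2|p||a|+4q|t|\le\Phi(K)$ in $\Omega$. Compose with $\omega$ and average over circles. Since $a\circ\omega$ has mean 1,

$$
2|p|+4q\|b\|_1\le\Phi(K). \tag{2.8}
$$

Proposition 2.3 proves the inequality. When $q>0$, it also shows that equality forces $K$ to be a disc.

If equality holds and $q=0$, then $|a|\le1=a(\infty)$, so $a\equiv1$. The function $\bar z-2P_z$ is then holomorphic in $\Omega\cup\{\infty\}$. It is continuous up to $\partial K$, because the stress is bounded, and it equals $\bar z$ plus a constant there. Thus $\overline{\omega(e^{i\theta})}$ has no positive frequency. This means $\omega_n=0$ for $n\ge1$, and $K$ is a disc.

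Conversely, for the unit disc,
$$
P_z=\tfrac12(\bar z-1/z),\qquad U=\tfrac12(\bar z-1/z)^2\qquad\text{in }\Omega.
$$
Hence $a=1$, $t=z^{-2}$, $|P_{zz}|\le1/2$, $U_{\bar z\bar z}=1$, and $|U_{zz}|=\big|3|z|^{-4}-2|z|^{-2}\big|\le1$. For a load with eigenvalues $p\pm q$, both $|p(\boldsymbol\sigma)|$ and $q(\boldsymbol\sigma)$ are therefore at most $|p|+2q$. We conclude by (2.2). ∎

We next replace a rotating load by finitely many scenarios, as in [4]. Fix $p\in\mathbb R$ and $q>0$. Let $\Phi_N$ be the functional (1.2) for the $N$ loads with $\beta=2\pi j/N$, $0\le j<N$.

**Corollary 2.5.** *For $N\ge3$, the infimum of $\Phi_N$ over single holes lies between $2|p|+4q\cos(\pi/N)$ and $2|p|+4q$. If $K_N$ is a hole with $\Phi_N(K_N)\le2|p|+4q$, its conformal map satisfies*
$$
|\omega'(\zeta)/R-1|\le C/N\qquad\text{for }|\zeta|\ge4,
$$
*with $C$ absolute. Under the normalization $R=1$, $\omega_0=0$, the convex hulls of such holes converge to the unit disc in the Hausdorff distance.*

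*Proof.* For $s\in\mathbb R$ and $w\in\mathbb C$,
$$
\max_j|s+\operatorname{Re}(e^{2\pi ij/N}w)|\ge|s|+\cos(\pi/N)|w|.
$$
Thus (2.8) holds for $\Phi_N$ with $q$ replaced by $q\cos(\pi/N)$. This gives the lower bound, and the disc gives the upper bound. It also shows that $\|b\|_1\le1/\cos(\pi/N)$ for $K_N$, so Proposition 2.3 applies with $\delta=O(N^{-2})$.

The normalized maps form a normal family, so they converge to the identity locally uniformly on $|\zeta|>1$. Hence $K_N$ lies in the centered disc of radius $1+o(1)$. Any Hausdorff limit of the convex hulls is then a compact convex subset of the unit disc with capacity at least 1. Such a set is the whole disc. ∎

## 3. Symmetry breaking with two holes.

Under a hydrostatic load, a pair of equal-strength holes performs exactly as well as a disc. We show that, under shear, such a pair can have almost the averaged energy of a disc of the same area while $|t|$ is far from constant on its boundary. The relevant means of $|t|$ then fall below 1, and a deformation converts this gain in the mean into a pointwise gain.

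### 3.1. Shape derivatives and the reference perforations.

We recall the classical shape calculus, which follows from Schauder estimates [1] and the implicit function theorem as in [8, Chapter 5]. Let $K_s$ be a smooth family of smooth perforations with $K_0=K$. Let $V$ be its velocity along the normal $\boldsymbol\nu=-\mathbf n$ pointing into $\Omega$. After transport to $\Omega$, the states depend smoothly on $s$ in every $C^m$ norm on bounded parts of $\overline\Omega$. Moreover, $D^2(A_s-Q)=O(|z|^{-2})$ uniformly for small $s$.

On the boundary, $D^2A=\Delta A\ \boldsymbol\nu\otimes\boldsymbol\nu$. The shape derivative $\dot A$ is therefore characterized, up to an affine function, by $D^2\dot A\in L^2(\Omega)$ and

$$
\Delta\dot A\in\mathcal H,\qquad \dot A=\ell_j,\quad\partial_\nu(\dot A-\ell_j)=-V\Delta A\quad\text{on the boundary of the $j$th hole}, \tag{3.1}
$$

for some affine functions $\ell_j$. Green's formula gives Hadamard's formula $\dot E=\oint|t|^2V\,ds$, that is,

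$$
\dot X=\oint_{\partial K}(|t|^2-1)V\,ds. \tag{3.2}
$$

Our reference perforations are Cherepanov's symmetric pairs [5]; see also [2]. They are parametrized by the half-sum of two slit maps, as in Schiffer [14]. For $0<k<1$, let
$$
\mathcal I=[-1,-k]\cup[k,1],\qquad\mathcal O=\mathbb C\setminus\mathcal I.
$$
Let $\mathsf K'$ and $\mathsf E'$ be the complete elliptic integrals of modulus $\sqrt{1-k^2}$. On $\mathcal O$, define

$$
\Lambda(\xi)=\sqrt{(\xi^2-1)(\xi^2-k^2)},\qquad
\eta(\xi)=\int_0^\xi\frac{s^2-\lambda^2}{\Lambda(s)}\,ds,\qquad\lambda^2=\frac{\mathsf E'}{\mathsf K'},
$$

with $\Lambda\sim\xi^2$ at infinity. This choice of $\lambda\in(k,1)$ makes the periods vanish. By Legendre's relation, $\operatorname{Re}\eta=\pm c$ on $\pm[k,1]$, where $c=\pi/(2\mathsf K')$. We use $c$ as the parameter.

The map $z=(\xi+\eta)/2$ sends the upper side of $[k,1]$ to the arc

$$
x=\frac{\xi+c}2,\qquad y=Y(\xi):=\frac12\int_k^\xi\frac{\lambda^2-s^2}{\Lambda_0(s)}\,ds,\qquad\Lambda_0(s)=\sqrt{(1-s^2)(s^2-k^2)}. \tag{3.3}
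$$

This arc and its reflections in the axes bound two holes $K_\pm$ with analytic boundaries. By the argument principle, $z$ maps $\mathcal O$ conformally onto the exterior $\Omega$ of $K^c=K_+\cup K_-$. We use $z$ and $\xi$ interchangeably as coordinates. Integrals in $d\xi$ over $[k,1]$ are taken along (3.3).

Set $S=(\xi-\eta)/2$. It is $O(1/z)$ at infinity and satisfies

$$
\bar z=S\pm c\quad\text{on }\partial K_\pm. \tag{3.4}
$$

Write $S'=dS/dz$. Then $|S'|=1$ on $\partial\Omega$ and $|S'|<1$ in $\Omega$. By (3.4), $2P_z=\bar z-S$, so $a\equiv1$. We also set

$$
h=\frac{d\xi}{dz}=1+S'=\frac2{1+\eta'},
$$

where primes on $\eta$ and $h$ denote derivatives in $\xi$. Since $|S'|<1$, we have $\operatorname{Re}\eta'>0$. The area elements are related by $dA_z=|h|^{-2}dA_\xi$.

### 3.2. The stress near a thin ligament.

From now on $c$ is small, $L=\log(1/c)$, and the implicit constants in $\lesssim$ do not depend on $c$. As $c\to0$,
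$$
c\log(1/k)\to\pi/2,\qquad\lambda^2/c\to2/\pi .
$$
Thus $k$ is exponentially small. By (3.3), $Y$ increases on $[k,\lambda]$, has its maximum at $\lambda$, and tends to $1/2$ uniformly on $[c^2,3\sqrt c]$, an interval containing $\lambda$. The holes resemble two half-discs separated by a ligament of width about $c$. We introduce

$$
T=\{z\in\Omega:|\xi|<c\},\qquad Z=\{z\in\Omega:|\xi|<3\sqrt c\}.
$$

The set $T$ is the ligament, and $Z$ adds a neighborhood of its two ends.

The formula for $\eta'$ gives

$$
|\eta'|\lesssim\frac c{|\xi^2-k^2|^{1/2}}\ \text{ in }Z,\qquad|\eta''|\lesssim\frac c{|\xi|^2}\ \text{ in }Z\setminus T,\qquad|\eta'|\gtrsim\frac c{|\xi|+k}\ \text{ for }|\xi|\le\frac\lambda2. \tag{3.5}
$$

We shall use four consequences.

- Integrating $|1+\eta'|^2/4$ gives $c\lesssim|T|\le|Z|\lesssim c$.
- Integrating $\eta'$ along circular arcs from $[-1,1]$, where $|\operatorname{Re}\eta|\le c$, gives $|\operatorname{Re}\eta|\lesssim c$ in $Z$.
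- We have $|h|\lesssim\min\{1,(|\xi|+k)/c\}$ in $\mathcal O$.
- We have $|h'|\le2|\eta''|\lesssim c/|\xi|^2$ in $Z\setminus T$.

**Lemma 3.1.** *The excess of $K^c$ satisfies $X(c)\lesssim c^2L$. Moreover,*

$$
\big\|D^2(U+2P)-\mathbf 1_T\,D^2(4x^2)\big\|_{L^2(Z)}\lesssim c\sqrt L. \tag{3.6}
$$

*Proof.* Fix a smooth odd function $\chi_0$ with $\chi_0(s)=1$ for $s\ge1/2$. Let $\chi(\xi)$ be the product of $\chi_0(\operatorname{Re}\xi/|\xi|)$ and a standard radial cutoff that equals 1 for $k/2\le|\xi|\le2$ and vanishes for $|\xi|\le k/4$ and $|\xi|\ge3$. Then $\chi=\pm1$ near $\pm[k,1]$. Set $\Psi=\xi\chi$ and $v=\bar z-S$, and define

$$
\widetilde U=\tfrac12(v^2-c^2)+c\Psi\ \text{ in }\Omega,\qquad\widetilde U=\pm2cx-c^2\ \text{ on }K_\pm .
$$

Near $\partial K_\pm$, the difference of these two expressions is $(v\mp c)^2/2$. It vanishes with its gradient on $\partial K_\pm$ by (3.4). Hence $\widetilde U\in\mathcal A(\bar z^2/2)$. In $\Omega$,

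$$
\begin{aligned}
\widetilde U_{\bar z\bar z}&=1+c\Psi_{\bar\xi\bar\xi}\,\bar h^2+c\Psi_{\bar\xi}\,\overline{hh'},\\
\widetilde U_{z\bar z}&=-S'+c\Psi_{\xi\bar\xi}\,|h|^2,\\
\widetilde U_{zz}&=S'^2+c\Psi_{\xi\xi}\,h^2+(c\Psi_\xi-v)hh'.
\end{aligned} \tag{3.7}
$$

We have $|\nabla\Psi|\lesssim1$ and $|D^2\Psi|\lesssim1/|\xi|$. Both $\Psi_{\bar\xi}$ and $D^2\Psi$ are supported in $\Sigma=\operatorname{supp}\nabla\chi$. On $\Sigma$ we have $k/4\le|\xi|\le3$ and $\operatorname{dist}(\xi,\mathcal I)\ge|\xi|/2$. Cauchy's estimate gives $|h|+|\xi||h'|\lesssim\min\{1,|\xi|/c\}$ there. Therefore

$$
\int_\Sigma\Big(\frac{|h|^2}{|\xi|^2}+|h'|^2\Big)dA_\xi\lesssim L.
$$

Every term of (3.7) containing $\Psi_{\bar\xi}$ or $D^2\Psi$ is thus $O(c\sqrt L)$ in $L^2(\Omega)$. By (2.5),

$$
X(c)+\|D^2(\widetilde U-U)\|_{L^2}^2\lesssim c^2L.
$$

Consider the last term of (3.7). Since $v=\operatorname{Re}\eta-i\operatorname{Im}\xi$, we have $|c\Psi_\xi-v|\lesssim c+|\xi|$ in $Z$. The equation $\eta'=\text{const}$ has at most four solutions, and $h$ takes its values in a disc of radius 1. Hence $\int_{\mathcal O}|h'|^2dA_\xi\le4\pi$. The squared norm of this term in $L^2(Z)$ is therefore at most a constant times

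$$
c^2+\int_{c<|\xi|<3\sqrt c}|\xi|^2\frac{c^2}{|\xi|^4}\,dA_\xi\lesssim c^2L.
$$

So, up to $O(c\sqrt L)$ in $L^2(Z)$, the three second derivatives of $U+2P$ are
$$
(1-\overline{S'},\ 1-S',\ S'^2-S').
$$
This triple is $O(|1-S'|)$. It also differs by $O(|1+S'|)$ from $(2,2,2)$, which is the triple for $4x^2$. Finally,

$$
\int_T|1+S'|^2dA_z=\pi c^2,\qquad\int_{Z\setminus T}|1-S'|^2dA_z=\int_{c<|\xi|<3\sqrt c}|\eta'|^2dA_\xi\lesssim c^2L .
$$

This proves (3.6). ∎

Write $t=t_1+it_2$. Lemma 3.1 suggests that $t$ is close to $1$ in the ligament and close to $-1$ beyond its ends. The next two lemmas show that it cannot pass between these values while staying near the unit circle. Let $\kappa$ be a standard cutoff in $|\xi|$, with $0\le\kappa\le1$, equal to 1 for $|\xi|\le\sqrt c$ and to 0 for $|\xi|\ge2\sqrt c$.

**Lemma 3.2.** *We have*

$$
\int_k^1\kappa Y(1+t_1)^2d\xi=2|T|+O(c^{3/2}L),\qquad\int_k^1\kappa Y\,t_2^2\,d\xi=O(c^{3/2}L).
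$$

*Proof.* Put $A_1=\operatorname{Re}U+2P$ and $A_2=\operatorname{Im}U$. By symmetry and uniqueness, we may add affine functions so that $A_1$ is even and $A_2$ is odd in each of $x$ and $y$. Then $\partial_yA_1=0$ on $K^c$, and $A_2=\pm\alpha y$ on $K_\pm$ for some $\alpha\in\mathbb R$.

We first bound $\alpha$. For $1/8<y<1/4$, the horizontal segment between the holes has endpoints with $|\xi|<c$, and length at most $2c$. It lies in $Z$, since $|h|\le2$. The derivative $\partial_xA_2$ vanishes at its endpoints, so
$$
2|\alpha|y\le(2c)^{3/2}\|\partial_x^2A_2(\cdot,y)\|_{L^2}.
$$
Squaring, integrating in $y$, and using (3.6) gives $|\alpha|\lesssim c^{5/2}\sqrt L$.

We now use a multiplier identity of Rellich type; compare the conservation laws of [9]. Let $A$ be $A_1$ or $A_2$, with $\alpha$ replaced by 0 in the first case. Set

$$
\vartheta=y\kappa,\qquad\hat\chi=\chi_0(x/c),\qquad B=\vartheta\,(A_y-\alpha\hat\chi).
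$$

On $\partial\Omega$ we have $B=0$ and $\partial_nB=\vartheta n_y\Delta A$. Since $\Delta A$ is harmonic,
$$
\int_\Omega\Delta A\,\Delta B=\oint\vartheta n_y(\Delta A)^2ds.
$$
Expand $\Delta B$ and integrate the term $\vartheta\,\Delta A\,\partial_y\Delta A$ by parts. On each of the four symmetric arcs, $-yn_y\,ds=Y\,d\xi/2$. We obtain

$$
2\int_k^1\kappa Y(\Delta A)^2d\xi=\int_\Omega\Delta A\,\Big[\vartheta_y\Delta A-4\nabla\vartheta\cdot\nabla A_y-2A_y\Delta\vartheta+2\alpha\Delta(\vartheta\hat\chi)\Big]. \tag{3.8}
$$

The last term occurs only for $A_2$. Since $|\Delta(\vartheta\hat\chi)|\lesssim c^{-2}$ and $|Z|\lesssim c$, it is $O(c\sqrt L\cdot|\alpha|\cdot c^{-3/2})=O(c^2L)$.

The other terms containing derivatives of $\kappa$ are supported in $Z_0=\{\sqrt c\le|\xi|\le2\sqrt c\}$. There $|\nabla\kappa|\lesssim c^{-1/2}$ and $|D^2\kappa|\lesssim c^{-1}$, and (3.6) gives $\|D^2A\|_{L^2(Z_0)}\lesssim c\sqrt L$. On $Z_0$, $|h|$ is bounded above and below. Poincaré's inequality along the half-circles $|\xi|=\text{const}$, at whose ends $A_y=\pm\alpha$, then gives
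$$
\|A_y\|_{L^2(Z_0)}\lesssim\sqrt c\,(c\sqrt L+|\alpha|).
$$
These terms therefore contribute $O(c^{3/2}L)$.

What remains in (3.8) is $\int_\Omega\kappa\,\Delta A\,(\Delta A-4A_{yy})$. By (3.6), it equals $64|T|+O(c^{3/2}L)$ for $A_1$ and $O(c^2L)$ for $A_2$. Since $\Delta A_1=4(1+t_1)$ and $\Delta A_2=4t_2$, the lemma follows. ∎

**Lemma 3.3.** *We have $\displaystyle\int_k^1(1-|t|)^2d\xi\gtrsim c/\sqrt L$.*

*Proof.* Set $J=\int_k^1\kappa Y(1-|t_1|)^2d\xi$. We have $(1-|t_1|)^2\le2(1-|t|)^2+2t_2^2$ and $\kappa Y\le1$. By Lemma 3.2, it suffices to prove $J\gtrsim c/\sqrt L$.

Use the inequality
$$
(1+t_1)^2\le2(1-|t_1|)^2+8\cdot\mathbf 1_{\{t_1>0\}}
$$
in the first formula of Lemma 3.2. Either $J\gtrsim c$, and we are done, or the set $\{\xi\in[k,2\sqrt c]:t_1>0\}$ has measure at least $2\delta_0c$, for an absolute constant $\delta_0>0$. In the second case, $t_1$ is positive somewhere in $[\delta_0c,2\sqrt c]$.

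Let $\xi_0$ be any point of this interval. Consider the map
$$
w\mapsto\frac{z(\xi_0+\xi_0w)-z(\xi_0)}{\xi_0}
$$
on the upper half of $\{|w|<1/2\}$. By the formula for $\eta'$, it extends holomorphically to the whole disc. Its derivative is uniformly bounded, and has modulus at least $1/2$ at the origin. Thus $\partial\Omega$ is uniformly smooth at scale $\xi_0$ near $z(\xi_0)$.

The corresponding part of $\Omega$ lies in $Z$ and meets $T$ in a set of area $O(c^2)$. By (3.6), the $L^2$-norm of $D^2A_1$ on it is $O(c\sqrt L)$. After subtraction of an affine function, $A_1$ is biharmonic with zero Cauchy data on the boundary arc. The local boundary estimates of [1], rescaled, give

$$
|1+t_1(\xi_0)|+\xi_0\Big|\frac{dt_1}{d\xi}(\xi_0)\Big|\lesssim\frac{c\sqrt L}{\xi_0}.
$$

Hence $t_1<0$ on $[Cc\sqrt L,2\sqrt c]$ for a large constant $C$, and $t_1$ has a zero in $[\delta_0c,Cc\sqrt L]$. The derivative is $O(\sqrt L/c)$ on $[\delta_0c,2\sqrt c]$. So $|t_1|\le1/2$ on an interval of length comparable to $c/\sqrt L$ starting at this zero. On that interval $\kappa=1$ and $Y\ge1/4$, which proves the claim. ∎

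### 3.3. Construction of a better perforation.

We call a function on $\partial K^c$ *symmetric* if it is even in $x$ and in $y$. Two symmetric velocities will describe which changes of $a$ a deformation can produce.

Let $V_1$ be the velocity at $\rho=1$ of the family $\rho K^{c/\rho}$. Let $V_2=z\cdot\boldsymbol\nu$ be that of the family $\rho K^c$. The excess scales like an area, so (3.2) gives

$$
\oint(|t|^2-1)V_1\,ds=2X-cX',\qquad\oint(|t|^2-1)V_2\,ds=2X, \tag{3.9}
$$

where $X'=dX/dc$.

To compute $V_1$, let $\eta_\rho(\xi)=\rho\,\eta(\xi/\rho)$, with $\eta$ taken at the parameter $c/\rho$. The upper right arc of $\rho K^{c/\rho}$ is given by $x=(\xi+c)/2$ and $y=\operatorname{Im}\eta_\rho/2$. The function $\dot\eta=\partial_\rho\eta_\rho|_{\rho=1}$ is odd and is $O(1/\xi)$ at infinity. It is imaginary on the slits, real on the rest of the real axis, and has at most inverse square-root singularities at the endpoints. By reflection, $\Lambda\dot\eta$ is entire, and hence a multiple of $\xi$. Since $\dot\eta+\eta'$ is bounded near $\xi=1$, we find $\dot\eta=-(1-\lambda^2)\xi/\Lambda$. Thus, on the arc (3.3),

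$$
V_1\,ds=\frac{(1-\lambda^2)\,\xi}{4\Lambda_0}\,d\xi,\qquad
\frac{V_2}{V_1}=\frac{2Y\Lambda_0+(\xi+c)(\xi^2-\lambda^2)}{(1-\lambda^2)\,\xi}. \tag{3.10}
$$

The harmonic measure of $\mathcal O$ at infinity has density $|\xi|/(2\pi\Lambda_0)$ on each side of the slits. So $V_1\,ds$ is $\pi(1-\lambda^2)/2$ times the harmonic measure of $\Omega$ at infinity.

Let $m_-$ and $m_+$ be the minimum and maximum of $V_2/V_1$. Using $\Lambda_0\le\xi$, and evaluating (3.10) at $\xi=1$ and $\xi=k$, we obtain for small $c$

$$
V_1\,ds\ge\tfrac18\,d\xi,\qquad1\le m_+\le3,\qquad-m_-\gtrsim c^2/k. \tag{3.11}
$$

**Lemma 3.4.** *Let $u$ be a smooth, real, symmetric function on $\partial K^c$ with $\oint uV_1\,ds=\oint uV_2\,ds=0$. Then $u=\operatorname{Re}\varphi'$ for some $\varphi\in\mathcal D$ that is smooth up to the boundary.*

*Proof.* The bounded harmonic extension of $u$ vanishes at infinity, by the first condition. Its fluxes around $K_+$ and $K_-$ are equal and sum to zero. It is therefore the real part of a holomorphic function $F$ with $F(\infty)=0$. By symmetry, $F(-z)=F(z)$ and $F(\bar z)=\overline{F(z)}$. Hence $F=O(z^{-2})$, and the counterclockwise periods of $F\,dz$ around $K_\pm$ are $\pm i\Pi$, with $\Pi$ real.

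By (3.4), on $\partial K_\pm$ we have
$$
V_2\,ds=\operatorname{Im}(\bar z\,dz)=\frac1{2i}(S-zS'\pm c)\,dz.
$$
The function $F\cdot(S-zS')$ has no residue at infinity, so $\oint FV_2\,ds=c\,\Pi$. The second condition gives $\Pi=0$. Thus $F$ has a primitive in $\mathcal D$. ∎

Fix $\mu\ge0$ and put $\psi(\tau)=\sqrt{4\mu^2+16\tau^2}$. Constants may now depend on $\mu$.

**Proposition 3.5.** *There are arbitrarily small values of $c$ for which some $\varphi\in\mathcal D$, smooth up to the boundary, satisfies*

$$
2\operatorname{Re}\varphi'+\psi(|t|)<\psi(1)\quad\text{on }\partial K^c. \tag{3.12}
$$

*Proof.* First, $X(c)>0$ for small $c$. Otherwise $U_{\bar z\bar z}\equiv1$ in $\Omega$, and then $|t|=|U_{\bar z\bar z}|=1$ on the boundary, contrary to Lemma 3.3. By Lemma 3.1, the positive function $c^{-3/2}X(c)$ tends to 0 with $c$. Its derivative is therefore nonnegative at arbitrarily small values of $c$. We take such a value, so that

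$$
2X-cX'\le X/2. \tag{3.13}
$$

Consider the continuous symmetric function

$$
r=\frac{\psi(1)}{16}\big(\psi(1)-\psi(|t|)\big)=\frac{1-|t|^2}2+\frac{(\psi(1)-\psi(|t|))^2}{32},
$$

and let $I_j=\oint rV_j\,ds$. We claim that, if $c$ is small enough,

$$
I_1>0,\qquad m_-I_1<I_2<m_+I_1. \tag{3.14}
$$

For $\tau\ge0$ we have $|\psi(1)-\psi(\tau)|\ge8|1-\tau|/\psi(1)$. Hence (3.9), (3.11), (3.13), and Lemmas 3.1 and 3.3 give

$$
I_1\ge-\frac X4+\frac{c}{C\sqrt L}\gtrsim\frac c{\sqrt L}.
$$

Next, $m_+V_1-V_2\ge0$, so

$$
m_+I_1-I_2\ge\frac12\oint(1-|t|^2)(m_+V_1-V_2)\,ds=X-\frac{m_+}2(2X-cX')\ge\frac X4>0.
$$

Finally, $r\le r_0:=\psi(1)^2/16$. Using $\oint V_2\,ds=2|K^c|>0$, $V_2\le3V_1$, and $I_1>0$, we get

$$
I_2\ge-\oint(r_0-r)V_2\,ds\ge-3\oint(r_0-r)V_1\,ds\ge-\tfrac{3\pi}2r_0 .
$$

On the other hand, $-m_-I_1\gtrsim c^3/(k\sqrt L)\to\infty$. This proves (3.14).

Choose a smooth symmetric $\tilde r\le r$, so close to $r$ that its two moments still satisfy (3.14). The averages of $V_2/V_1$ against smooth positive symmetric probability densities fill the interval $(m_-,m_+)$. There is therefore a smooth symmetric $w>0$ with
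$$
\oint wV_j\,ds=\oint\tilde rV_j\,ds\qquad(j=1,2).
$$
Apply Lemma 3.4 to $u=8(\tilde r-w)/\psi(1)$. Then $2u<16r/\psi(1)=\psi(1)-\psi(|t|)$, which is (3.12). ∎

We can now state the main result of this section. Consider the rotation-invariant ellipsoid of loads

$$
\mathcal G_\varepsilon=\big\{\mathbf g:\ p(\mathbf g)=1+\varepsilon\mu s_1,\ \ q(\mathbf g)=\varepsilon s_2,\ \ s_1^2+s_2^2\le1,\ \ s_2\ge0\big\}.
$$

For $\mu=1$ it is a Euclidean ball centered at the identity. For $\mu=0$ it describes a known hydrostatic load plus a shear of unknown direction. In all cases, $M(\mathcal G_\varepsilon)=2+\varepsilon\psi(1)$.

**Theorem 3.6.** *For every $\mu\ge0$ there exist $\delta>0$ and $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ and $\mathcal G=\mathcal G_\varepsilon$, there is a perforation $K_\varepsilon$ made of two smooth convex holes such that*

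$$
\Phi(K_\varepsilon)\le M(\mathcal G_\varepsilon)-\delta\varepsilon .
$$

*Thus $K_\varepsilon$ is strictly better than every single hole, and no rotationally symmetric perforation minimizes $\Phi$ among all perforations.*

*Proof.* Fix $c$ and $\varphi$ as in Proposition 3.5, and choose $\delta>0$ so that (3.12) holds with a margin of $2\delta$. Let
$$
\dot P=\tfrac12\operatorname{Re}(\bar z\varphi)+H,
$$
where $H$ is the bounded harmonic function for which $\dot P=0$ on $\partial\Omega$. Then $D^2\dot P=O(|z|^{-2})$ and $\Delta\dot P=2\operatorname{Re}\varphi'\in\mathcal H$. Set $V=-\partial_\nu\dot P/2$, and obtain $K_\varepsilon$ by moving $\partial K^c$ by $\varepsilon V\boldsymbol\nu$. Since $\Delta P=2$, the function $\dot P$ satisfies (3.1). It is therefore the shape derivative of $P$.

Recall that $a\equiv1$ for $K^c$. At corresponding boundary points we thus have, uniformly,

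$$
a_\varepsilon=1+\varepsilon\operatorname{Re}\varphi'+O(\varepsilon^2),\qquad t_\varepsilon=t+O(\varepsilon).
$$

By (2.1) and the Cauchy–Schwarz inequality, every load in $\mathcal G_\varepsilon$ satisfies, on $\partial K_\varepsilon$ and for small $\varepsilon$,

$$
\begin{aligned}
|\operatorname{tr}\boldsymbol\sigma|&\le2a_\varepsilon+\varepsilon\sqrt{4\mu^2a_\varepsilon^2+16|t_\varepsilon|^2}\\
&=2+\varepsilon\big(2\operatorname{Re}\varphi'+\psi(|t|)\big)+O(\varepsilon^2)\ \le\ M(\mathcal G_\varepsilon)-\delta\varepsilon .
\end{aligned}
$$

The maximum principle extends this bound on the trace to the whole plate.

It remains to bound $q(\boldsymbol\sigma)$ in the interior. For $\varepsilon=0$, we have $q(\boldsymbol\sigma)^2=|S'|^2$. This function is subharmonic, equals 1 on the boundary, is less than 1 inside, and tends to 0 at infinity. By Hopf's lemma, its derivative along $\boldsymbol\nu$ is negative. After transport to $\Omega$, the perturbed functions $q(\boldsymbol\sigma)^2$ converge to it in $C^1$ on bounded sets and are small near infinity, uniformly over $\mathcal G_\varepsilon$. For small $\varepsilon$ they therefore attain their maximum on the boundary, where $q(\boldsymbol\sigma)=|\operatorname{tr}\boldsymbol\sigma|/2$. Now (2.2) gives the bound on $\Phi$.

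Hopf's lemma also shows that $S''\ne0$ on $\partial K^c$. Since $S'=d\bar z/dz$ there, the curvature never vanishes. The two holes are therefore convex, and they remain so for small $\varepsilon$. The last assertion follows from Theorem 2.4, since a rotationally symmetric perforation is a disc. ∎

## 4. Conclusions and perspectives.

For the peak stress in an infinite plate, whether rotation-invariant uncertainty forces a round design depends on the topology. With one hole it always does, and the multiscenario approximation of a rotating load selects the disc in the sense of Corollary 2.5. This provides an exact test case for worst-case algorithms with stress criteria. With two holes, the disc is already beaten for arbitrarily small uncertainty around a hydrostatic load. A round shape can thus be globally optimal in its topological class without being the best design.

The constants $\delta$ and $\varepsilon_0$ in Theorem 3.6 are not explicit, and its proof does not reach large shear. We do not know whether several holes can beat the factor 3 under a uniaxial tension of unknown direction, nor the infimum of $\Phi$ over all perforations. The proof of Theorem 2.4 relies on conformal mapping, and it leaves open whether the ball is the best single cavity in three dimensions.

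## REFERENCES

[1] S. Agmon, A. Douglis, and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions.* I, Comm. Pure Appl. Math., 12 (1959), pp. 623–727.

[2] Y. A. Antipov, *Slit maps in the study of equal-strength cavities in $n$-connected elastic planar domains*, arXiv:1703.04896, 2017.

[3] N. V. Banichuk, *Optimality conditions in the problem of seeking the hole shapes in elastic bodies*, J. Appl. Math. Mech., 41 (1977).

[4] F. Caubet, M. Dambrine, G. Gargantini, and J. Maynadier, *Shape optimization under a constraint on the worst-case scenario*, SIAM J. Sci. Comput., 46 (2024), pp. A3703–A3726.

[5] G. P. Cherepanov, *Inverse problems of the plane theory of elasticity*, J. Appl. Math. Mech., 38 (1974), pp. 915–931.

[6] E. Cherkaev and A. Cherkaev, *Principal compliance and robust optimal design*, J. Elasticity, 72 (2003), pp. 71–98.

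[7] Z. Hashin, *On elastic behaviour of fibre reinforced materials of arbitrary transverse phase geometry*, J. Mech. Phys. Solids, 13 (1965), pp. 119–134.

[8] A. Henrot and M. Pierre, *Shape Variation and Optimization: A Geometrical Analysis*, European Mathematical Society, Zurich, 2018.

[9] J. K. Knowles and E. Sternberg, *On a class of conservation laws in linearized and finite elastostatics*, Arch. Ration. Mech. Anal., 44 (1972), pp. 187–211.

[10] G. Kirsch, *Die Theorie der Elastizität und die Bedürfnisse der Festigkeitslehre*, Z. Ver. Dtsch. Ing., 42 (1898), pp. 797–807.

[11] M. McDonald and M. Heller, *Robust shape optimization of notches for fatigue-life extension*, Struct. Multidiscip. Optim., 28 (2004), https://doi.org/10.1007/s00158-004-0437-5.

[12] N. I. Muskhelishvili, *Some Basic Problems of the Mathematical Theory of Elasticity*, Noordhoff, Groningen, 1963.

[13] Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, Göttingen, 1975.

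[14] M. Schiffer, *The span of multiply connected domains*, Duke Math. J., 10 (1943), pp. 209–216.

[15] F. V. Senhora, I. F. M. Menezes, and G. H. Paulino, *Topology optimization with local stress constraints and continuously varying load direction and magnitude: Towards practical applications*, Proc. R. Soc. A, 479 (2023), 20220436.

[16] S. Vigdergauz, *The stress-minimizing hole in an elastic plate under remote shear*, J. Mech. Mater. Struct., 1 (2006), pp. 387–406.

[17] S. Vigdergauz, *Shape optimization in an elastic plate under remote shear: From single to interacting holes*, J. Mech. Mater. Struct., 3 (2008), pp. 1341–1363.

[18] L. T. Wheeler, *Stress minimum forms for elastic solids*, Appl. Mech. Rev., 45 (1992), pp. 1–12.
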